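# Multivariate distributions with linear quantile functions in every direction, with application to the flattened generalised logistic family

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random vectors whose projections all have their quantile function in one finite-dimensional linear family. We first consider analytic, light-tailed families that satisfy a tail expansion and a non-degeneracy condition on moments. These include the flattened generalised logistic (*fgld*), metalog, normal-polynomial and Cornish–Fisher families. We prove that for every unbounded, full-dimensional solution the directional quantiles are the support functions of homothetic ellipsoids, whose centre may move with the level. For the *fgld* we find all solutions in dimensions two and three, and skewed solutions in every dimension. Heavy tails behave in the opposite way: for any fixed degrees of freedom, distributions with Student-polynomial projections are dense in total variation among all distributions with a density.

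**Keywords** Directional quantiles · Quantile mixtures · Halfspace depth · Naïve Bayes

## 1 Introduction

Quantile functions that are linear in their parameters combine flexible shapes with simple estimation (Gilchrist 2000; Peng et al. 2023). Examples are the Cornish–Fisher polynomials (Cornish and Fisher 1938), the normal- and Cauchy-polynomial mixtures of Karvanen (2006), the metalog (Keelin 2016) and the *fgld* (Chakrabarty and Sharma 2021). Redivo et al. (2023) fitted such families by least squares, one variable at a time, to build a naïve Bayes classifier. They left open the extension to multivariate quantile functions along the directional lines of Farcomeni et al. (2022).

A directional model describes a random vector $X$ through the quantile functions of its projections $s^\top X$ (Kong and Mizera 2012). It is easy to fit a linear family to each projection, but the fitted laws need not be the projections of any distribution. The first question for a multivariate theory is therefore which distributions have *all* their projections in a given linear family.

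For location–scale families this is the problem of Eaton (1981) and Cambanis et al. (1983), and with finite variance its solutions are the elliptical laws. We know of no classification once shape parameters are allowed to depend on the direction. The closest results concern convex bodies. A smooth convex body with polynomial section functions is an ellipsoid (Koldobsky et al. 2017), and so is a smooth symmetric one whose volume function is a finite sum of separated products (Yaskin and Zawalski 2023). In those problems the distribution function is linear in the parameters. Here it is the inverse function that is linear, and the density is unrestricted.

In this work we solve the problem for unbounded, full-dimensional vectors and a class of light-tailed families that we call regular. However many parameters the family has, the directional quantiles must have the form $s^\top c(u)+(s^\top\Sigma s)^{1/2}r(u)$. This form is wider than ellipticity, and it yields a skewed multivariate *fgld*. We also show that the restriction is caused by the light tails. If the normal quantile in Karvanen's mixture is replaced by a Student quantile, every density can be approximated.

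The paper is organised as follows. Section 2 contains the structure theorem, an existence criterion, the *fgld* example and the result on heavy tails. Section 3 draws consequences for classification, and Sect. 4 lists what remains open. All proofs are in the Appendix.

## 2 Directional quantile-based distributions

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, and let $Q(u;s)$, $0<u<1$, be the quantile function of $s^\top X$. We call $X$ *full-dimensional* if it is not concentrated on a hyperplane. For a positive definite matrix $\Sigma$ we write $\|s\|_\Sigma=(s^\top\Sigma s)^{1/2}$.

A *linear family* is a finite-dimensional real vector space $V$ of functions on $(0,1)$. Its complexification is $V_{\mathbb C}$. Continuous quantile functions satisfy

$$Q(1-u;s)=-Q(u;-s),\tag{1}$$

so we consider families closed under the reflection $u\mapsto1-u$. The two tails of a function $h$ are described by

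$$h^+(y)=h(1-e^{-y}),\qquad h^-(y)=h(e^{-y}).$$

### 2.1 The structure theorem

Some regularity is needed. For instance, any finitely supported $X$ has all its directional quantile functions in a finite-dimensional space of step functions. We call a linear family that is closed under reflection *regular* if it satisfies the following conditions.

- **(A1)** Its members are real analytic on $(0,1)$.
- **(A2)** For each nonzero $h\in V$, the function $h^+$ extends holomorphically to a sector $\{|y|>R,\ |\arg y|<\eta\}$. As $y\to\infty$ in that sector, $h^+(y)\sim b\,y^\beta e^{-\lambda y}$ for some $b\ne0$, $\beta\in\mathbb R$ and $\lambda\ge0$.
- **(A3)** If $g\in V_{\mathbb C}$ and $\int_0^1g(u)^k\,du=0$ for every $k\ge1$, then $g=0$.

The inequality $\lambda\ge0$ expresses light tails. It makes all moments finite, although they need not determine the distribution. When (A3) holds, it follows from finitely many of its equations, by Hilbert's basis theorem.

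**Lemma 1** *Let $A$ and $B$ range over the polynomials up to any fixed degrees, and let $\Phi$ be the standard normal distribution function. The following families are regular:*

- *(a) the fgld family, spanned by $1$, $u$, $\log u$ and $\log(1-u)$;*
- *(b) the metalog family $A(u)+B(u)\log\{u/(1-u)\}$;*
- *(c) the normal-polynomial family $A(u)+(b_0+b_1u)\Phi^{-1}(u)$;*
- *(d) the Cornish–Fisher family $A(\Phi^{-1}(u))$.*

Our main result is the following.

**Theorem 1** *Let $V$ be a regular linear family, and let $X$ be an unbounded, full-dimensional random vector in $\mathbb R^d$, $d\ge2$. Suppose that $Q(\cdot\,;s)\in V$ for every $s$. Then*

$$Q(u;s)=s^\top c(u)+\|s\|_\Sigma\,r(u),\tag{2}$$

*where $\Sigma$ is positive definite, $r$ and the components of $c$ belong to $V$, and*

$$c(1-u)=c(u),\qquad r(1-u)=-r(u),\qquad \|c'(u)\|_{\Sigma^{-1}}\le r'(u).\tag{3}$$

No joint density, symmetry or smoothness in $s$ is assumed. The conclusion says that the symmetrised quantile function $\{Q(u;s)-Q(1-u;s)\}/2$ has the same shape in every direction, and that the remaining part is linear in $s$. Elliptical laws are those with constant $c$.

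The proof starts from the fact that $E(s^\top X)^k$ is a polynomial in $s$, which is the moment condition for the Radon transform (Helgason 1999). This makes the parameters algebraic functions of $s$; algebraic functions also appear in the proof of Yaskin and Zawalski (2023). A saddle-point analysis of high moments then shows that these functions have only two branches, which correspond to $Q(u;s)$ and $Q(1-u;s)$.

### 2.2 Existence and density

Conditions (3) make (2) a quantile function for each $s$. It remains to decide when a joint distribution exists. After a linear transformation we may take $\Sigma=I$.

Let $c$ and $r$ be smooth and satisfy the symmetries in (3). Assume that

$$\|c'(u)\|<r'(u)\ \text{ on }(0,1),\qquad r(u)-\|c(u)\|\to\infty\ \text{ as }u\to1.\tag{4}$$

Use $\tau=r(u)^2$ as the parameter, and write $c(\tau)$ for the centre. Let $G(r^2)$ be the density at $r$ of the law with quantile function $r(u)$. By symmetry, $c(\tau)$ and $G(\tau)$ are smooth on $[0,\infty)$.

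For each $x$, the function

$$v(\tau,x)=\tau-\|x-c(\tau)\|^2$$

has exactly one zero $\tau(x)\ge0$, and $v_\tau=\partial v/\partial\tau$ is positive there.

**Theorem 2** *Let $d=2m+1\ge3$ and $\Sigma=I$, and assume (4). Define*

$$f(x)=\pi^{-m}\left(-\frac1{v_\tau}\frac{\partial}{\partial\tau}\right)^{m}\frac{G(\tau)}{v_\tau}\,\Bigg|_{\tau=\tau(x)}.\tag{5}$$

*(i) A distribution with directional quantiles (2) exists if and only if $f\ge0$. In that case $f$ is its density.*

*(ii) Suppose that $(-1)^mG^{(m)}>0$ and that, for some constant $C$ and all $0\le j\le m$,*

$$|G^{(j)}|\le C(1+\tau)^{m-j}|G^{(m)}|,\qquad \|c^{(j+1)}\|\le C(1+\tau)^{-j-1/2}.$$

*Then the distribution exists when $c$ is replaced by $\varepsilon c$, for all $|\varepsilon|\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $C$ and $m$.*

Examples in even dimensions are obtained by dropping a coordinate.

### 2.3 An example: the flattened generalised logistic distribution

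The *fgld* has quantile function

$$\alpha+\beta\{(1-\delta)\log u-\delta\log(1-u)+\kappa u\},\qquad\beta>0,\ 0\le\delta\le1,\ \kappa\ge0.$$

Put $\psi(u)=-\log\{4u(1-u)\}$.

**Theorem 3** *Let $d\ge2$. If $s^\top X$ has an fgld for every $s\neq0$, then*

$$Q(u;s)=s^\top\mu+\|s\|_\Sigma\left\{\log\frac u{1-u}+\kappa(2u-1)\right\}+s^\top\gamma\,\psi(u),\tag{6}$$

*with $\mu,\gamma\in\mathbb R^d$, $\Sigma$ positive definite, $\kappa\ge0$ and $\|\gamma\|_{\Sigma^{-1}}\le1$.*

*Conversely, for $d=2,3$ every such choice of parameters defines a distribution. For each $d\ge4$ there is an $\varepsilon_d>0$ such that every choice with $\kappa\le\varepsilon_d$ and $\|\gamma\|_{\Sigma^{-1}}\le\varepsilon_d$ defines a distribution.*

The flatness $\kappa$ is thus common to all directions, while

$$\beta(s)=2\|s\|_\Sigma,\qquad\delta(s)=\frac12+\frac{s^\top\gamma}{2\|s\|_\Sigma}.\tag{7}$$

In dimensions two and three, every univariate *fgld* occurs as a marginal.

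For $d=3$ the density is elementary up to the solution of one scalar equation. Take $\mu=0$, $\Sigma=I$, $\|\gamma\|<1$ and $x\ne0$. Let $r=r(u)$ be the expression in braces in (6), and let $u>1/2$ solve $\|x-\gamma\psi(u)\|=r(u)$. Set

$$z=\gamma^\top\{x-\gamma\psi(u)\}/r,\qquad T=2u-1,\qquad W=1-T^2,\qquad H=2+\kappa W,$$

$$L=\frac{4T}{H^2},\qquad\psi_1=\frac{2T}H,\qquad\psi_2=\frac{2W(H+2\kappa T^2)}{H^3}.$$

Then

$$f(x)=\frac{W}{4\pi Hr(1+z\psi_1)^3}\left\{L(1+z\psi_1)+z\Big(\psi_2-\frac{\psi_1}r\Big)-\frac{\|\gamma\|^2\psi_1^2}r\right\}.\tag{8}$$

### 2.4 Heavy tails

Let $t_\nu$ be the quantile function of Student's distribution with $\nu$ degrees of freedom, and put

$$V_{\nu,n}=\operatorname{span}\{t_\nu,1,u,\dots,u^n\}.$$

The case $\nu=1$ gives the Cauchy-polynomial mixtures of Karvanen (2006).

**Theorem 4** *Fix $d\ge2$ and $\nu>0$. For every probability density on $\mathbb R^d$ and every $\varepsilon>0$, there are an integer $n$ and a distribution within total variation distance $\varepsilon$ of it whose directional quantile functions all belong to $V_{\nu,n}$.*

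These distributions have finite moments of every order below $\nu$. By Corollary 1(ii) below, distributions of the form (2) are not dense. Hence no fixed number of finite moments can replace the light tails in Theorem 1.

## 3 Application to supervised classification

Projection-based classifiers use directional quantiles or the halfspace depth $D(x)=\inf_{s\ne0}P(s^\top X\ge s^\top x)$. This depth is known exactly for few distributions (Nagy et al. 2019, Sect. 3.2). The naïve Bayes classifier instead assumes that the coordinates are independent within each class. Theorem 1 has consequences for both approaches.

**Corollary 1** *Let $X$ satisfy the assumptions of Theorem 1.*

- *(i) For $1/2\le u<1$, the region $\{x:D(x)\ge1-u\}$ is the ellipsoid $\{x:\|x-c(u)\|_{\Sigma^{-1}}\le r(u)\}$.*
- *(ii) Any distribution whose maximal halfspace depth is $\Pi$ lies at total variation distance at least $1/2-\Pi$ from the law of $X$.*
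- *(iii) If the coordinates of $X$ are independent, then $X$ is Gaussian.*

Part (ii) gives an approximation error that adding terms cannot remove. For example, the uniform law on a triangle has $\Pi=4/9$. It is therefore at distance at least $1/18$ from every unbounded, full-dimensional law with metalog projections, of any order.

Part (iii) shows that a class with independent *fgld* coordinates always has a projection that is not *fgld*. The model of Redivo et al. (2023) and its directional counterpart are therefore disjoint.

Model (6) introduces dependence while keeping estimation simple. In the parameterisation $\theta_0+\theta_1u+\theta_2\log u-\theta_3\log(1-u)$, we have

$$\theta_2+\theta_3=2\|s\|_\Sigma,\qquad\theta_3-\theta_2=2s^\top\gamma,$$

$$\theta_1=2\kappa\|s\|_\Sigma,\qquad\theta_0=s^\top\mu-\kappa\|s\|_\Sigma-s^\top\gamma\log4.$$

The least squares estimator of Redivo et al. (2023) is unbiased for these four quantities in every direction. Their values for the $d$ coordinates and the pairwise sums determine $(\mu,\gamma,\Sigma,\kappa)$. Corollary 1(i) then gives the depth of a new observation and, for $d=3$, formula (8) gives the density needed in the Bayes rule.

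## 4 Concluding remarks

For regular families and unbounded, full-dimensional vectors, requiring a linear quantile function in every direction leaves only a scatter matrix, a symmetric profile and a curve of centres. With Student tails, the same requirement is compatible with approximating any density.

Three questions are not settled here.

1. Theorem 1 does not cover bounded vectors, which can occur in families (a)–(c).
2. We do not know whether (A3) can be omitted. It enters only in the last step of the proof.
3. For $d\ge4$ we have not found the full parameter range of (6). For odd $d$ and $\|\gamma\|_{\Sigma^{-1}}<1$, Theorem 2 reduces it to the sign of (5).

## Appendix

### Two lemmas on tail integrals

Fix a sector as in (A2), with $\eta<\pi/2$. A holomorphic function on it has *type* $(b,\beta,\lambda)$ if it is asymptotic to $b\,y^\beta e^{-\lambda y}$, where $b\in\mathbb C\setminus\{0\}$ and $\lambda\ge0$. Write

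$$I_k(h,w)=\int_R^\infty h(y)^kw(y)e^{-y}\,dy,\qquad I_k(h)=I_k(h,1).$$

Increasing $R$, which we do freely, changes these integrals by $O(C^k)$. Under (A1) and (A2), every $g\in V_{\mathbb C}$ satisfies

$$\int_0^1g^k\,du=I_k(g^+)+I_k(g^-)+O(C^k).\tag{9}$$

**Lemma 2** *Let $h$ have type $(a,\rho,0)$ with $\rho>0$, and let $w$ have type $(b,\beta,\lambda)$. There are points $y_k\sim\rho k/(1+\lambda)$, depending only on $h$ and $\lambda$, such that*

$$I_k(h,w)\sim\frac{\sqrt{2\pi\rho k}}{1+\lambda}\,h(y_k)^kw(y_k)e^{-y_k}.$$

*In particular,*

$$|I_k(h,w)|^{1/k}\sim|a|\Big\{\frac{\rho k}{e(1+\lambda)}\Big\}^\rho,\qquad\frac{I_{k+1}(h,w)}{I_k(h,w)}\sim a\Big(\frac{\rho k}{1+\lambda}\Big)^\rho.\tag{10}$$

*These estimates are uniform over pairs $(h,w)$ that have the given types uniformly.*

*Proof.* Substitute $y=kx$. The functions

$$\phi_k(x)=\log\{h(kx)/(ak^\rho)\}-(1+\lambda)x$$

converge locally uniformly in the open sector, with their derivatives, to $\phi(x)=\rho\log x-(1+\lambda)x$. On the positive axis $\phi$ has a strict maximum at $x_*=\rho/(1+\lambda)$, and $\phi''(x_*)=-(1+\lambda)^2/\rho$. By Hurwitz's theorem, $\phi_k$ has a critical point $x_k\to x_*$. Set $y_k=kx_k$.

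Near $x_*$, deform the path to a horizontal segment of small fixed length centred at $x_k$, joined to the real axis by segments whose lengths tend to zero. The rest of the path contributes an exponentially smaller amount. To see this, use $|h(y)|\le Cy^\rho$ for $x$ near zero, and $|h(y)|\le(1+o(1))|a|y^\rho$ on the remainder of the axis.

On the horizontal segment,

$$\phi_k(x_k+t)-\phi_k(x_k)=\tfrac12\phi''(x_*)t^2\{1+o(1)+O(t)\},$$

and $w(kx)e^{\lambda kx}/k^\beta\to bx^\beta$ uniformly. Laplace's method gives the stated formula. The first relation in (10) follows, and the second follows by replacing $w$ with $hw$. Each estimate used is uniform under the stated condition. ∎

**Lemma 3** *Let $h$ have type $(a,\rho,0)$ with $\rho>0$, and let $w=o(h)$ have type $(b,\beta,\lambda)$.*

*(a) If $\lambda=0$ and $\beta\ge\rho-1$, then $I_k(h+w)=e^{\Delta_k}I_k(h)$, where*

$$\Delta_k\sim(b/a)\,k(\rho k)^{\beta-\rho},\qquad\Delta_{k+1}-\Delta_k\to0.$$

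*(b) Otherwise, $I_k(h+w)-I_k(h)\sim kI_{k-1}(h,w)=o(I_k(h))$.*

*Proof.* Put $h_t=h+tw$ for $0\le t\le1$. Lemma 2 holds uniformly in $t$.

In case (a), define

$$\Delta_k=\int_0^1\partial_t\log I_k(h_t)\,dt=\int_0^1\frac{kI_k(h_t,w/h_t)}{I_k(h_t)}\,dt.$$

Lemma 2 gives its asymptotic form. The difference $\Delta_{k+1}-\Delta_k$ is the change, along $[0,1]$, of a continuous logarithm of $I_{k+1}(h_t)/I_k(h_t)$. This ratio is uniformly asymptotic to $a(\rho k)^\rho$, so the change tends to zero.

In case (b), the difference equals $k\int_0^1I_{k-1}(h_t,w)\,dt$. Moreover,

$$\partial_t\log I_{k-1}(h_t,w)=(k-1)\frac{I_{k-1}(h_t,w^2/h_t)}{I_{k-1}(h_t,w)}.$$

This is $O(k^{1+\beta-\rho})$ if $\lambda=0$, and it is exponentially small by (10) if $\lambda>0$. Hence $I_{k-1}(h_t,w)\sim I_{k-1}(h,w)$ uniformly. The same two bounds apply to $kI_{k-1}(h,w)/I_k(h)$. ∎

We shall use the following observation twice. If $e^{\Delta_k}$ has a nonzero limit and $\Delta_{k+1}-\Delta_k\to0$, then $\Delta_k$ converges. In case (a) this forces $\beta=\rho-1$, and the limit is $b/(a\rho)$.

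### Proof of Lemma 1

Closure under reflection and (A1) are clear. Put $\zeta=e^{-y}$. In families (a) and (b), $h^+$ is a convergent power series in $\zeta$ with coefficients affine in $y$.

The expansion $-\log\{1-\Phi(z)\}=z^2/2+\log z+O(1)$ holds in a sector and can be inverted in a smaller one. Thus $z(y)=\Phi^{-1}(1-e^{-y})$ is holomorphic in a sector, with $z(y)\sim\sqrt{2y}$. In (c) and (d), $h^+$ is a polynomial in $\zeta$ and $z(y)$. This proves (A2).

Condition (A3) is known for polynomials in $u$ (Françoise et al. 2011) and for family (d) (see Derksen et al. 2017). We give a proof for all four families. Suppose that $g\ne0$ and that all its moments vanish.

*Unbounded $g$.* By (9) and (10), both tails are unbounded, they have the same type $(a,\rho,0)$, and $I_k(g^-)/I_k(g^+)\to-1$. Lemma 3 and the observation after it give

$$g^--g^+\sim i\pi n\,a\rho\,y^{\rho-1}\quad\text{for an odd integer }n.\tag{11}$$

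In (c) we have $\rho=1/2$, and no member has order $y^{-1/2}$. In (d), $g$ has even degree $2\rho$ in $z$. The difference $g^--g^+$ is odd in $z$, so it cannot have degree $2\rho-2$. Both cases are therefore impossible.

In (a) and (b), write $g=A(u)+B_0(u)\log u+B_1(u)\log(1-u)$ with polynomial coefficients. Here $\rho=1$. Set $h(y)=g^+(y+i\pi n)$. Shifting the contour gives $I_k(h)=-I_k(g^+)+O(C^k)$, and so

$$I_k(g^-)-I_k(h)=O(C^k).$$

By (11), $g^--h\to0$. This difference is a series in $\zeta$ with coefficients affine in $y$. Lemma 3(b) and (10) force it to vanish identically. Comparing the terms with and without the factor $y$ gives $B_0(\zeta)=B_1(1+\zeta)$ and

$$A(\zeta)+B_1(\zeta)\log(1-\zeta)=A(1+\zeta)+B_0(1+\zeta)\log(1+\zeta)-i\pi nB_1(1+\zeta).$$

The right side is analytic at $\zeta=1$. Hence $B_1=0$, and then $B_0=0$. This contradicts unboundedness.

*Bounded $g$.* A nonzero constant has a nonzero mean, so $g$ is not constant. In the remaining cases,

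$$g=A(u)+B(u)x,\qquad x=\log\{u/(1-u)\},\qquad B(0)=B(1)=0.$$

We use the continuation argument of Duistermaat and van der Kallen (1998). The function $g$ is meromorphic in $x\in\mathbb C$. Choose a ray $z=te^{i\alpha}$, $t>0$, that avoids $A(0)$, $A(1)$ and the countably many critical values of $g$. Choose it also so that it is transversal to the curve $g((0,1))$ and $\operatorname{Im}(e^{-i\alpha}g)\not\equiv0$. By (A1) and (A2), this imaginary part has finitely many zeros, and the logarithm of its modulus is integrable.

We claim that each local inverse $u(z)$ of $g$ continues meromorphically along the ray towards zero. We also claim that, as $t\to0$, it is bounded or has a Puiseux expansion. This is clear if $B=0$.

Otherwise, the only possible obstruction is that $x(z)\to\infty$ while $z$ tends to a finite limit. Take $M$ so large that $B\ne0$ on $|u|=M$ and the components of $\{x:|u(x)|\ge M\}$ are bounded. On $|u|=M$ the value $x=(z-A)/B$ is bounded. The path must therefore eventually remain in $|u|<M$.

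It follows that $B(u)\to0$, so $u$ converges. Since $e^x=u/(1-u)$ and $x\to\infty$ along a path, the limit is $0$ or $1$. Thus $z$ tends to $A(0)$ or $A(1)$. On our ray this can happen only as $t\to0$, and then $u$ is bounded. If instead $x(z)$ has a finite limit as $t\to0$, then $u(z)$ has a Puiseux expansion. The claim follows.

The vanishing moments give $\int_0^1\{z-g(u)\}^{-1}du=1/z$ for large $z$. Continue this identity inwards along the ray. Each of the finitely many crossings adds a residue, so for small $t$,

$$\frac1z=\int_0^1\frac{du}{z-g(u)}+2\pi i\sum_j\pm u_j'(z),$$

where the $u_j$ are continued local inverses. Integrate along the ray and take real parts:

$$\log t=\int_0^1\log|z-g(u)|\,du+\operatorname{Re}\Big\{2\pi i\sum_j\pm u_j(z)\Big\}+\text{constant}.$$

The integral is bounded, because $|z-g|\ge|\operatorname{Im}(e^{-i\alpha}g)|$. So $\log t$ is a bounded function plus a finite combination of negative powers of $t$. This is impossible. ∎

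### Proof of Theorem 1

Let $V_X\subseteq V$ be the span of the functions $Q(\cdot\,;s)$. By (1), it is closed under reflection. By (A2) and Gaussian elimination, it has a basis $e_1,\dots,e_p$ such that $e_j^+$ has type $(1,\rho_j,\lambda_j)$ and $e_{j+1}^+=o(e_j^+)$. Since $X$ is unbounded, $\lambda_1=0$ and $\rho:=\rho_1>0$. Write

$$Q(u;s)=\sum_j\theta_j(s)e_j(u),\qquad Q(1-u;s)=\sum_j\check\theta_j(s)e_j(u).$$

The vector $\check\theta$ is a fixed linear transform of $\theta$, and $\check\theta(s)=-\theta(-s)$. No $\theta_j$ vanishes identically. The map $\theta$ is positively homogeneous of degree one. It is continuous because

$$\|Q(\cdot\,;s)-Q(\cdot\,;s')\|_{L^2}^2\le E\{(s-s')^\top X\}^2.$$

Put $a=\theta_1$ and $b=\check\theta_1$. Monotonicity gives $a\ge0\ge b$, so $a\not\equiv b$.

**Step 1: the parameters are algebraic functions.** Define the forms $P_k(t)=\int_0^1(\sum_jt_je_j)^k\,du$ on $\mathbb C^p$. Then

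$$P_k(\theta(s))=M_k(s):=E(s^\top X)^k,\tag{12}$$

and $M_k$ is a homogeneous polynomial of degree $k$.

Fix $s\ne0$. The function $Q=Q(\cdot\,;s)$ is analytic, nondecreasing and nonconstant, hence strictly increasing. A nonzero $w\in V_X$ changes sign at finitely many points $u_i$. Therefore

$$\int_0^1w\prod_i\{Q-Q(u_i)\}\,du\ne0.$$

Consequently some directional derivative $dP_k(w)=k\int Q^{k-1}w$ is nonzero. Thus $p$ of the forms $P_k$ have independent differentials at $\theta(s)$.

By the inverse function theorem and continuity, $\theta$ is real analytic on the connected set $\mathbb R^d\setminus\{0\}$. It solves a polynomial system over $\mathbb C(s)$ with nonzero Jacobian. Hence $K=\mathbb C(s,\theta_1,\dots,\theta_p)$ is a finite extension of $\mathbb C(s)$.

Any polynomial relation between $s$ and $\theta(s)$ splits into homogeneous relations. Replacing $s$ by $-s$ shows that $\check\theta(s)$ satisfies the same relations. So $\theta\mapsto\check\theta$ defines an involution $\iota$ of $K$ over $\mathbb C(s)$, and $\iota$ exchanges $a$ and $b$.

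**Step 2: the only conjugates of $a$ are $a$ and $b$.** Let $\Gamma$ be the Galois group of the normal closure of $K$ over $\mathbb C(s)$. Call a real $s$ *generic* if it lies outside a proper algebraic set, symmetric about zero and chosen so that:

- all conjugates of $\theta$ are holomorphic near $s$;
- distinct conjugates of each $\theta_j$ take distinct values at $s$;
- no conjugate of $a$ vanishes at $s$;
- the first $\theta_j+\check\theta_j$ that is not identically zero, if there is one, is nonzero at $s$.

We realise the normal closure as a field of germs at such a point. Replacing $s$ by $-s$ if necessary, we may assume that

$$Q^+(y;s)\ge|Q^-(y;s)|\quad\text{for large }y.\tag{13}$$

By the last condition in the list, this also holds at nearby points.

For $\sigma\in\Gamma$, put $g=\sum_j(\sigma\theta_j)(s)e_j$. Applying $\sigma$ to (12) shows that $g$ has the same moments as $Q$. By (9),

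$$I_k(g^+)+I_k(g^-)-I_k(Q^+)-I_k(Q^-)=O(C^k).\tag{14}$$

Denote the four signed terms by $x_{ik}$, and put $N_k=\max_i|x_{ik}|$. Their tails have the nonzero leading coefficients $(a_1,a_2,a_3,a_4)=(\sigma a,\sigma b,a,b)$, with $a_1\ne a_2$ and $a_3\ne a_4$. Use (14) at $k,\dots,k+3$ together with (10). This gives

$$\sum_ia_i^{\,l}x_{ik}=o(N_k),\qquad l=0,1,2,3.$$

By Vandermonde elimination, for each value $t$,

$$\sum_{i:\,a_i=t}x_{ik}=o(N_k).\tag{15}$$

Thus each of $I_k(g^\pm)$ is within $o(N_k)$ of $0$, $I_k(Q^+)$ or $I_k(Q^-)$. By (13), $N_k\sim I_k(Q^+)$.

Taking $t=a$ in (15) shows that $a\in\{\sigma a,\sigma b\}$ at $s$. By genericity, this also holds as an identity of germs. Hence $\sigma^{-1}a\in\{a,b\}$ for every $\sigma$. It follows that $F=\mathbb C(s,a)$ is a quadratic extension of $\mathbb C(s)$, with nontrivial automorphism $\iota$.

Equation (15) also shows that

$$I_k(g^+)/I_k(Q^+)\to1\quad\text{whenever }\sigma\text{ fixes }F.\tag{16}$$

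**Step 3: $K=F$.** Otherwise, let $j\ge2$ be the first index with $\theta_j\notin F$. Choose $\sigma$ that fixes $F$ and has $\sigma\theta_j\ne\theta_j$. For $i<j$, both $\theta_i$ and $\check\theta_i=\iota\theta_i$ belong to $F$. Therefore

$$w^+:=g^+-Q^+\sim(\sigma\theta_j-\theta_j)e_j^+,\qquad w^-:=g^--Q^-=O(e_j^+).$$

Suppose first that $\lambda_j=0$ and $\rho_j\ge\rho-1$. By (16), Lemma 3(a) and the observation after it, $\rho_j=\rho-1$ and

$$(\sigma\theta_j-\theta_j)/a\in2\pi i\rho\,\mathbb Z.$$

This holds throughout a neighbourhood of $s$, so the left side is a nonzero constant $t$. Then $\sigma^n(\theta_j/a)=\theta_j/a+nt$ for every $n$. This contradicts the finiteness of $\Gamma$.

In the remaining case, Lemma 3(b) applies at both ends. Put $D_k^\pm=I_k(g^\pm)-I_k(Q^\pm)$. We have $D_k^+\sim kI_{k-1}(Q^+,w^+)$, so $|D_k^+|^{1/k}\to\infty$. By (14), $D_k^-\sim-D_k^+$. In particular $w^-\not\equiv0$, and $D_k^-\sim kI_{k-1}(Q^-,w^-)$.

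Since $a>0>b$, relation (10) shows that the argument of $D_{k+1}^+/D_k^+$ tends to $0$, whereas the argument of $D_{k+1}^-/D_k^-$ tends to $\pi$. This is a contradiction, and so $K=F$.

**Step 4: there are no poles.** By (A3), the forms $P_k$ have no common zero on the unit sphere of $\mathbb C^p$. Compactness and homogeneity give constants $N$ and $C$ such that

$$\|t\|\le C\max_{k\le N}|P_k(t)|^{1/k},\qquad t\in\mathbb C^p.$$

By (12), both branches of $\theta$ are bounded by a multiple of $\|s\|$ at generic complex points $s$.

The functions $\theta_j+\check\theta_j$ and $q_j=(\theta_j-\check\theta_j)^2$ are fixed by $\iota$, hence rational. They are locally bounded on $\mathbb C^d$, hence polynomials. By homogeneity, the first is a linear form and the second is a quadratic form.

The form $q_1=(a-b)^2$ is not a square, because $\iota$ changes the sign of $a-b$. It is therefore squarefree. The product $(\theta_j-\check\theta_j)(a-b)$ is rational and its square is $q_jq_1$. So it is a quadratic form divisible by $q_1$. Consequently $\theta_j-\check\theta_j$ is a constant multiple of $a-b=\sqrt{q_1}$.

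Finally, $q_1$ is positive definite. Otherwise $\sqrt{q_1}$ would fail to be differentiable at a nonzero real zero of $q_1$, contrary to Step 1.

We have shown that $Q(u;s)+Q(1-u;s)$ is linear in $s$, and that $Q(u;s)-Q(1-u;s)$ is $\sqrt{q_1(s)}$ times a member of $V$. This is (2), with the symmetries in (3). The inequality in (3) expresses $\partial_uQ(u;s)\ge0$ for all $s$. ∎

### Proof of Theorem 2

(i) A distribution satisfying (2) must have characteristic function

$$\varphi(s)=\int_0^1e^{iQ(u;s)}du=2\int_{1/2}^1e^{is^\top c(u)}\cos\{r(u)\|s\|\}\,du.$$

Conversely, a distribution with this characteristic function satisfies (2). Let $\Lambda$ be the tempered distribution with Fourier transform $\varphi$.

We use the classical wave kernel in odd dimensions (Courant and Hilbert 1962). For $d=2m+1$, the function $\cos(r\|s\|)$ is the Fourier transform of

$$\pi^{-m}\,r\,\delta_0^{(m)}(r^2-\|x\|^2),$$

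where $\delta_0$ is Dirac's distribution. Since $2r\,du=G(\tau)\,d\tau$,

$$\Lambda=\pi^{-m}\int_0^\infty G(\tau)\,\delta_0^{(m)}\{v(\tau,x)\}\,d\tau.$$

Let $x_0$ be the centre at $\tau=0$. For $x\ne x_0$, the only zero of $v(\cdot,x)$ is positive and simple. Changing variables from $\tau$ to $v$ shows that $\Lambda=f$ away from $x_0$. Hence $f\ge0$ is necessary.

Suppose that $f\ge0$. It is bounded near $x_0$, where $v_\tau$ is close to one. It is also integrable at infinity. Indeed, $\langle\Lambda,e^{-\varepsilon\|x\|^2}\rangle\to\varphi(0)=1$ as $\varepsilon\to0$, and monotone convergence applies after a smooth cutoff at $x_0$ is removed.

The distribution $\Lambda-f$ is supported at $x_0$, so its Fourier transform is a polynomial times $e^{is^\top x_0}$. By the Riemann–Lebesgue lemma, this transform tends to zero along every ray. It therefore vanishes, and $f$ is a probability density with characteristic function $\varphi$.

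(ii) For small $\varepsilon$, condition (4) holds for $\varepsilon c$. At $\tau=\tau(x)$ we have $\|x-\varepsilon c\|=\sqrt\tau$, and so

$$v_\tau=1+O(\varepsilon),\qquad\partial_\tau^iv=O\{\varepsilon(1+\tau)^{1-i}\},\quad2\le i\le m+1.$$

Expand (5). Apart from powers of $v_\tau$, the coefficient of $G^{(j)}$ with $j<m$ is a sum of products of derivatives $\partial_\tau^{i_l}v$, with $i_l\ge2$ and $\sum_l(i_l-1)=m-j$. Thus

$$\pi^mf=(-1)^mv_\tau^{-m-1}G^{(m)}+\sum_{j<m}O\{\varepsilon(1+\tau)^{j-m}\}G^{(j)}=|G^{(m)}|\{1+O(\varepsilon)\}.$$

This is positive for small $\varepsilon$. ∎

### Proof of Theorem 3

Since $\beta>0$ in every direction, $X$ is unbounded and full-dimensional. Lemma 1 and Theorem 1 apply. The reflection-symmetric members of the *fgld* family are spanned by $1$ and $\psi$. The antisymmetric members are spanned by $\log\{u/(1-u)\}$ and $2u-1$.

By (3), $r$ is increasing and unbounded. Rescaling $\Sigma$ therefore gives (6). The constraints on the univariate parameters and (7) give $\kappa\ge0$ and $\|\gamma\|_{\Sigma^{-1}}\le1$.

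For the converse take $\mu=0$ and $\Sigma=I$. First let $d=3$ and $\|\gamma\|<1$, and use the notation of (8). We have

$$r=\log\frac{1+T}{1-T}+\kappa T,\qquad\frac{dr}{dT}=\frac HW,\qquad\psi=-\log W.$$

Differentiation gives

$$G(r^2)=\frac W{2H},\qquad-\frac{d}{dr}\log G(r^2)=L,\qquad\frac{d\psi}{dr}=\psi_1,\qquad\frac{d^2\psi}{dr^2}=\psi_2.$$

Since $0\le\psi_1\le1$ for $u\ge1/2$, condition (4) holds. At $\tau(x)$,

$$v_\tau=1+z\psi_1,\qquad2r\,v_{\tau\tau}=z(\psi_2-\psi_1/r)-\|\gamma\|^2\psi_1^2/r.$$

So (5) becomes (8).

The expression in braces in (8) is affine in $z\in[-1,1]$ and decreasing in $\|\gamma\|^2$. It suffices to check its sign for $\|\gamma\|=1$ and $z=\pm1$. We use the bounds $(2+\kappa)T\le r\le TH/W$.

For $z=-1$, the upper bound gives $\psi_1/r\ge2W/H^2$. Hence the expression is

$$\Big(L+\frac{\psi_1}r\Big)(1-\psi_1)-\psi_2\ \ge\ \frac{4T(1-T)(1-T+\kappa W)}{H^3}\ \ge\ 0.$$

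For $z=1$, note that $L(1+\psi_1)+\psi_2=2(1+T)^2/H^2$. The lower bound on $r$ gives

$$\frac{\psi_1}r(1+\psi_1)\le\frac{2(H+2T)}{(2+\kappa)H^2}\le\frac{2(1+T)}{H^2}.$$

So the expression is at least $2T(1+T)/H^2\ge0$.

Theorem 2 now gives existence. The case $\|\gamma\|=1$ follows from Lévy's continuity theorem, and the case $d=2$ follows by dropping a coordinate.

For general $d=2m+1$ we verify Theorem 2(ii). Uniformly in $\kappa\in[0,1]$, for large $r$ the quantity $1-u$ is a convergent power series in $e^{-r}$ with first term $e^{\kappa-r}$. Therefore

$$G(r^2)=e^{\kappa-r}\{1+O(e^{-r})\},\qquad\psi=r-\kappa-\log4+O(e^{-r}),$$

and both expansions may be differentiated. This gives the required bounds on $\psi$ as a function of $\tau$. It also gives $G^{(j)}(\tau)\sim(-2\sqrt\tau)^{-j}G(\tau)$, which settles the conditions on $G$ for large $\tau$.

For $\kappa=0$ the logistic law is a normal scale mixture (Stefanski 1991), so $(-1)^mG^{(m)}>0$ on $[0,\infty)$. By continuity, this persists on any fixed bounded interval for small $\kappa$. Theorem 2(ii) thus applies with one constant $C$ for all small $\kappa$. Even dimensions follow by dropping a coordinate. ∎

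### Proof of Theorem 4

Smooth positive densities that equal the standard $d$-variate Student density outside a compact set are dense in $L^1$ among probability densities. It suffices to approximate one such density $f_0$.

For $s$ on the unit sphere $\mathbb S$, let $f_0(x;s)$, $F_0(x;s)$ and $Q_0(u;s)$ be the density, distribution function and quantile function of the projection. Then $Q_0=t_\nu+w_0$, where $w_0$ is smooth on $[0,1]\times\mathbb S$ and vanishes near $u=0$ and $u=1$.

Fix integers $\ell\ge d+\nu$, $q=\ell+d+2$ and $N\ge q+q/\nu$. Put $B(u)=\{u(1-u)\}^N$.

*Matching moments.* Let $b_n(u;s)$ be the Bernstein polynomial in $u$ of $w_0/B$. It converges to $w_0/B$ in $C^q([0,1]\times\mathbb S)$. We look for

$$Q_n(u;s)=t_\nu(u)+B(u)\Big\{b_n(u;s)+\sum_{j=1}^\ell\beta_{nj}(s)u^{j-1}\Big\}$$

such that

$$\int_0^1(Q_n^k-Q_0^k)\,du=0,\qquad k=1,\dots,\ell.\tag{17}$$

These integrals converge because $t_\nu^\ell B$ is bounded. At the limiting solution $Q_0$, the Jacobian with respect to $\beta$ has entries $k\int Q_0^{k-1}u^{j-1}B\,du$. By Andréief's identity, its determinant is

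$$\int_{(0,1)^\ell}\prod_{i<j}\{Q_0(u_j;s)-Q_0(u_i;s)\}(u_j-u_i)\prod_iB(u_i)\,du_i>0.$$

The implicit function theorem, applied uniformly on $\mathbb S$, gives a unique small solution $\beta_n$ for large $n$, and $\beta_n\to0$ in $C^q(\mathbb S)$. The Bernstein operator commutes with reflection. Uniqueness therefore shows that $Q_n$ satisfies (1).

*The projected densities.* Set $\omega_n(x;s)=(Q_n-Q_0)(F_0(x;s);s)$. The derivatives of $F_0$ are bounded, and $F_0(1-F_0)=O(|x|^{-\nu})$. By the choice of $N$, all derivatives of $\omega_n$ of order at most $q$ are $o(1)(1+|x|)^{-q}$. Here and below, $o(1)$ refers to $n\to\infty$ and is uniform in the other variables.

For large $n$, the map $x\mapsto x+\omega_n(x;s)$ is increasing, so $Q_n$ is a quantile function. Write its density as $f_0(x;s)+p_n(x;s)$. By the change of variables formula, the derivatives of $p_n$ of order at most $q-1$ are $o(1)(1+|x|)^{-q}$. Truncating the integrals and using (17) gives

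$$\int x^kp_n(x;s)\,dx=0,\qquad0\le k\le\ell.$$

*The joint density.* Put $A_n(t;s)=\int e^{itx}p_n(x;s)\,dx$. For $j,|\alpha|\le\ell$, the vanishing moments near $t=0$, and $d+1$ integrations by parts for large $t$, give

$$|\partial_t^j\partial_s^\alpha A_n(t;s)|\le o(1)\min\{|t|^{\ell+1-j},\,|t|^{-d-1}\}.$$

Hence $\xi\mapsto A_n(\|\xi\|;\xi/\|\xi\|)$ is of class $C^\ell$ on $\mathbb R^d$, and its derivatives up to order $\ell$ tend to zero in $L^1$. Its inverse Fourier transform $\eta_n$ is real by (1), has integral zero, and satisfies

$$|\eta_n(x)|\le o(1)(1+\|x\|)^{-\ell}.$$

On the other hand, $f_0(x)\ge C^{-1}(1+\|x\|)^{-d-\nu}$. For large $n$, therefore, $f_0+\eta_n$ is a probability density, and it converges to $f_0$ in $L^1$. Its characteristic function along each ray is that of the law with quantile function $Q_n(\cdot\,;s)$. All these quantile functions lie in $V_{\nu,\,2N+\max(n,\ell)}$. ∎

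### Proof of Corollary 1

(i) We have $D(x)\ge1-u$ exactly when $s^\top x\le Q(u;s)$ for all $s$. By (2), this describes the stated ellipsoid.

(ii) Every halfspace whose boundary passes through $c(1/2)$ has probability $1/2$ under the law of $X$. Under the other distribution, the infimum of these probabilities is at most $\Pi$.

(iii) Translate so that $c(1/2)=0$, and consider two coordinates $X_1$ and $X_2$. Every line through the origin has probability zero and divides their joint law equally. Opposite wedges therefore have equal probability.

Put $m_j^\pm(t)=E(|X_j|^{it};\ \pm X_j>0)$. Compare the laws of $|X_1/X_2|$ on opposite quadrants. By independence,

$$m_1^+(t)m_2^+(-t)=m_1^-(t)m_2^-(-t),\qquad m_1^+(t)m_2^-(-t)=m_1^-(t)m_2^+(-t).$$

All factors equal $1/2$ at $t=0$, so $m_1^+=m_1^-$ near zero. These are continuous boundary values of the functions $E(|X_1|^z;\ \pm X_1>0)$, which are holomorphic for $\operatorname{Re}z>0$. They therefore agree everywhere, and $X_1$ is symmetric.

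The same holds for each coordinate, so $X$ is centrally symmetric and $c\equiv0$. Thus $X$ is elliptical with independent coordinates. After rescaling the coordinates it is spherical, and Maxwell's theorem shows that it is Gaussian. ∎
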